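\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\val}{val}

\title{Solving Stochastic Games Exactly: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hansen, Kouck\'y, Lauritzen, Miltersen and Tsigaridas proved that Shapley,
Everett and Gillette games with a constant number of positions can be solved
exactly in polynomial time. We give a short proof of their theorem, covering
both values and strategies. A polynomial defining the value is read off a
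single optimal basis of a linear program. The proof needs no semi-algebraic
geometry, lattice reduction or polynomial factorization.
\end{abstract}

\section{Introduction}

In a finite \emph{stochastic game}, two players move a token among positions
$1,\dots,N$. In each round they choose actions simultaneously. The position
and the two actions determine a reward, paid by Player~II to Player~I, and a
lottery that either selects the next position or ends the play. Three
classical models differ in how a play is evaluated.

\emph{Shapley games} \cite{Shapley}. Every round ends the play with positive
probability, and the rewards are added up. Both players have optimal
strategies that are \emph{stationary}, that is, depend only on the current
position.

\emph{Gillette games} \cite{Gillette}. Play never ends, and the payoff is the
lower limit of the average reward. These games have values, by a theorem of
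Mertens and Neyman \cite{MN}.

\emph{Everett games} \cite{Everett}. A payment is made only when play ends,
and infinite play pays zero. Optimal strategies need not exist, but
stationary $\epsilon$-optimal strategies do.

\subsubsection*{Our Results}

The value of a game with rational data may be irrational. An \emph{isolating
interval encoding} of a real algebraic number, or \emph{encoding} for short,
consists of a square-free rational polynomial and a rational interval in which
the number is the only root. We give a new proof of the main theorem of
Hansen, Kouck\'y, Lauritzen, Miltersen and Tsigaridas \cite{HKLMT}.

\begin{theorem}\label{thm:main}
Fix $N$. Given a game with $N$ positions and rational data, one can compute
\begin{enumerate}[(a)]
\item for a Shapley, Everett or Gillette game, encodings of the values of all
positions, in polynomial time;
\item for a Shapley game, encodings of the probabilities of an optimal
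stationary strategy, in polynomial time;
\item for a Shapley or Everett game and a given $\epsilon>0$, an
$\epsilon$-optimal stationary strategy with dyadic probabilities, in time
polynomial in the size of the game and $\log(1/\epsilon)$.
\end{enumerate}
\end{theorem}

The strategies can be computed for either player, and they work from every
starting position.

The original proof uses a recursion on the positions, with precisions supplied
by quantifier elimination, sampling and multivariate resultants. The simplest
earlier proof of (a) known to us is that of Oliu-Barton \cite{OB}. It performs
bisection on a matrix game of determinants introduced by Attia and Oliu-Barton
\cite{AO}. Three further steps lead to the exact value: a bound on its minimal
polynomial, a separate bound on the rate of convergence of the discounted
values, and the lattice algorithm of Kannan, Lenstra and Lov\'asz \cite{KLL},
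which recovers the polynomial from an approximation.

We keep the determinant game and the bisection, and replace those three steps
by one estimate (Proposition~\ref{prop:key}). When the bisection ends, take an
optimal basis of the linear program. Cramer's rule gives a numerator that is a
polynomial in the discount rate $\lambda$ and the trial value $z$. We show that
its lowest nonzero coefficient in $\lambda$ vanishes \emph{exactly} at the
value of the game, so the algorithm can output that coefficient. Such lowest
coefficients appear in the degree bounds of \cite{OB}. They also appear in
\cite{AO2}, where they yield convergence, its asymptotic rate, and a finite set
of candidates for the exact value. What we add is that any optimal basis at one
explicit rational point gives a correct polynomial and an isolating interval.

The theorems of \cite{OB} concern values only. For (c), Hansen et al.\ use a
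second recursion on the positions, based on Everett's critical vectors.
Miltersen \cite{Mil} recently obtained stronger results on strategies, with a
better dependence on $N$. His construction orders the positions of equal value
and solves parametric linear programs at a hierarchy of scales. We solve one
matrix game per position. As in the existence proof of Thuijsman and Vrieze
\cite{TV}, some positions use a discounted optimal strategy and the others use
a strategy that preserves the undiscounted value. We obtain an explicit error
bound by taking the maximum of two affine expressions
(Lemma~\ref{lem:everett}). The rounding to dyadic probabilities is then
justified by the identity that also underlies the determinant game.

The outside results we use are the theorems of Shapley and of Mertens and
Neyman, which give the games their values, and polynomial time algorithms for
rational linear programming, determinants and polynomial gcds. Everything else
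is proved below, including what we need from \cite{AO}.

\subsubsection*{Structure of the paper}
Section~\ref{sec:pre} fixes notation and states the background.
Section~\ref{sec:alg} gives the algorithms. The estimate behind the algorithm
for values is proved in Section~\ref{sec:key}. Section~\ref{sec:num} supplies
proofs of two standard facts about algebraic numbers.

\section{Preliminaries}\label{sec:pre}

\subsubsection*{Matrix games}

A probability vector $x$ \emph{guarantees} $t$ in a matrix game $A$ if
$A^{\mathsf T}x\ge t\one$. The value $\val A$ is the optimum of the linear
program
\begin{equation}\label{eq:lp}
\max\ t\qquad\text{subject to}\qquad
A^{\mathsf T}x\ge t\one,\quad x\ge0,\quad \one^{\mathsf T}x=1 .
\end{equation}
The value is monotone in the entries, and adding a constant to all entries
adds it to the value. If $A$ has $d$ rows, an \emph{optimal basis} consists of
the equation in \eqref{eq:lp} and $d$ of the inequalities which, read as
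equations, form a nonsingular system whose solution is optimal. For rational
$A$ an optimal basis can be found in polynomial time \cite{GLS}.

\subsubsection*{Shapley, Everett and Gillette games}

Each player has at most $m$ actions in each position. If actions $i,j$ are
chosen in position $k$, the reward $a^k_{ij}$ is paid. Play then moves to
position $l$ with probability $p^{kl}_{ij}$, and with the remaining probability
$s^k_{ij}$ it stops with a final payoff $b^k_{ij}$. Shapley games have $s>0$
and $b=0$ throughout, Everett games have $a=0$, and Gillette games have $s=b=0$.
Strategies may depend on the whole history. A stationary strategy $x$ uses a
fixed distribution $x^k$ in position $k$. We write $v=(v^1,\dots,v^N)$ for the
value vector. A strategy of Player~I is \emph{$\epsilon$-optimal} if, from every
position $k$, it guarantees an expected payoff of at least $v^k-\epsilon$
against all strategies.

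We regard a Shapley game as an Everett game, by replacing each reward
$a^k_{ij}$ with the final payoff $a^k_{ij}/s^k_{ij}$. This changes no expected
payoff. After scaling the payoffs (and $\epsilon$), we assume that all
$a^k_{ij}$ and $b^k_{ij}$ lie in $[-\frac12,\frac12]$. For $u\in\RR^N$ let
$A^k(u)$ be the matrix with entries
\[
A^k(u)_{ij}=s^k_{ij}b^k_{ij}+\sum_l p^{kl}_{ij}u^l .
\]

\begin{theorem}[Shapley \cite{Shapley}]\label{thm:shapley}
In a Shapley game the following hold, and symmetrically for Player~II.
\begin{enumerate}[(i)]
\item The value vector $v$ exists, and $\val A^k(v)=v^k$ for all $k$.
\item If $x^k$ guarantees $u^k$ in $A^k(u)$ for every $k$, then the stationary
strategy $x$ guarantees $u^k$ from every position $k$. In particular, optimal
strategies of the games $A^k(v)$ form an optimal stationary strategy.
\item Every stationary strategy has a pure stationary best reply.
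\end{enumerate}
\end{theorem}

Part (ii) follows by applying its hypothesis round after round. Part (iii)
follows from (i) and (ii), taking for $u$ the value vector of the one-player
game left to the opponent.

For an Everett or Gillette game $\Gamma$ and $0<\lambda<1$, the
\emph{discounted game} $\Gamma_\lambda$ is the Shapley game with rewards
$\lambda a^k_{ij}+(1-\lambda)s^k_{ij}b^k_{ij}$ and transition probabilities
$(1-\lambda)p^{kl}_{ij}$. Its matrices in Theorem~\ref{thm:shapley} are
$\lambda a^k+(1-\lambda)A^k(u)$. We denote its value vector by $v_\lambda$ and
its expected payoff from position $k$ by $\gamma^k_\lambda(x,y)$. This payoff
is an average of numbers $a$ and $b$, so it lies in $[-\frac12,\frac12]$. By
Theorem~\ref{thm:shapley}(i),
$\norm{v_\lambda-v_\mu}_\infty\le\abs{\lambda-\mu}
+(1-\lambda)\norm{v_\lambda-v_\mu}_\infty$.
Hence $v_\lambda$ is continuous in $\lambda$.

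\begin{theorem}[Mertens and Neyman \cite{MN}]\label{thm:mn}
Every Gillette or Everett game has a value vector $v$, and
$v=\lim_{\lambda\to0}v_\lambda$.
\end{theorem}

The Everett case is the special case of the Gillette case in which each final
payoff is turned into an absorbing position with that reward.

\subsubsection*{Real algebraic numbers}

Polynomials are written densely and have a constant number of variables.
Determinants of matrices of such polynomials can be computed in polynomial time
by interpolation. The \emph{norm} $\norm{f}$ of a polynomial is the sum of the
absolute values of its coefficients. It is submultiplicative, and it bounds
$\abs f$ when all variables lie in $[-1,1]$. The norm of a row of polynomials
is the sum of their norms. The norm of a determinant is at most the product of
the norms of its rows.

Let $\mathcal R(d,H)$ be the finite set of all complex roots of nonzero
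polynomials in $\ZZ[z]$ of degree at most $d$ and norm at most $H$. The next two
lemmas are standard (cf.\ \cite{Loos}) and are proved in
Section~\ref{sec:num}. The second is needed only for strategies.

\begin{lemma}\label{lem:sep}
Distinct points of $\mathcal R(d,H)$ are at distance at least $(2H^2)^{-d^2}$.
In particular, since $0\in\mathcal R(d,H)$, a nonzero number with an encoding
of length $L$ has absolute value at least $2^{-\mathrm{poly}(L)}$.
\end{lemma}

\begin{lemma}\label{lem:arith}
Let $c$ be a constant. Given encodings of the coordinates of $w\in\RR^c$ and
polynomials $U,V\in\QQ[X_1,\dots,X_c]$ with $V(w)\ne0$, one can compute the
sign and an encoding of $U(w)/V(w)$ in polynomial time.
\end{lemma}

\section{Algorithms}\label{sec:alg}

\subsubsection*{The determinant game}

This construction is due to Attia and Oliu-Barton \cite{AO}. Fix an Everett or
Gillette game $\Gamma$ and a starting position $k$. Let $q$ be the product of
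the denominators of all the numbers $a$, $sb$ and $p$ of the game.

Stationary strategies $x,y$ determine a substochastic transition matrix $P$ in
$\Gamma$ and a vector $r$ of expected one-round rewards in $\Gamma_\lambda$.
The payoff vector $\gamma_\lambda(x,y)$ solves
\begin{equation}\label{eq:chain}
q\,\bigl(I-(1-\lambda)P\bigr)\,\gamma=q\,r .
\end{equation}
The determinant $D(x,y)$ of this system is positive, because
$\det(I-\theta P)$ equals $1$ at $\theta=0$ and does not vanish for
$0\le\theta<1$. By Cramer's rule $\gamma^k_\lambda(x,y)=E(x,y)/D(x,y)$, where
$E(x,y)$ is the determinant with column $k$ replaced by $qr$.

Row $l$ of \eqref{eq:chain} is the average, with weights $x^l$, of the rows
given by Player~I's actions in position $l$. For a pure stationary strategy
$\sigma$ put $x(\sigma)=\prod_l x^l_{\sigma(l)}$. A determinant is linear in
each row, so
\begin{equation}\label{eq:avg}
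D(x,y)=\sum_\sigma x(\sigma)D(\sigma,y),\qquad
E(x,y)=\sum_\sigma x(\sigma)E(\sigma,y).
\end{equation}
The same holds for Player~II. Let $W(\lambda,z)$ be the matrix game whose rows
and columns are the pure stationary strategies $\sigma$ and $\tau$ of the two
players, with entries
\[
W(\lambda,z)_{\sigma\tau}=E(\sigma,\tau)-z\,D(\sigma,\tau).
\]
It has $d\le m^N$ rows and at most $m^N$ columns. For pure strategies, each row
of \eqref{eq:chain}, including its right-hand side, consists of integer
polynomials of degree at most one in $\lambda$ and has norm at most $5q$. So the
entries of $W$ lie in $\ZZ[\lambda,z]$, have degree at most $N$ in $\lambda$ and
at most one in $z$, and have norm at most $K=2(5q)^N$.

\begin{lemma}[Attia and Oliu-Barton]\label{lem:sign}
For all $0<\lambda<1$ and $z\in\RR$ there is $\kappa\in(0,K]$ such that
$\val W(\lambda,z)=\kappa\,(v^k_\lambda-z)$.
\end{lemma}

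\begin{proof}
Let $x$ be an optimal stationary strategy in $\Gamma_\lambda$. By
\eqref{eq:avg}, the distribution $(x(\sigma))_\sigma$ earns
$D(x,\tau)\,(\gamma^k_\lambda(x,\tau)-v^k_\lambda)\ge0$ against column $\tau$ of
$W(\lambda,v^k_\lambda)$. With the symmetric argument for Player~II, this gives
$\val W(\lambda,v^k_\lambda)=0$. Passing to $W(\lambda,z)$ adds
$(v^k_\lambda-z)D(\sigma,\tau)$ to entry $(\sigma,\tau)$, and
$0<D(\sigma,\tau)\le K$.
\end{proof}

\subsubsection*{Bisection algorithm}

Define
\[
H=(2dK)^{d+1},\qquad g=(2H^2)^{-d^2},\qquad \lambda_0=\frac{(g/3)^d}{2HK}.
\]
Consider an optimal basis of $W(\lambda,z)$ at some point. In its system of
$d+1$ equations, regard $\lambda$ and $z$ as indeterminates. Cramer's rule gives
$t=F/G$, where $F,G\in\ZZ[\lambda,z]$ are the two determinants. Each row of the
system, including its right-hand side, has norm at most $dK+1$. Hence
$\norm F,\norm G\le H$. At most $d$ rows involve the indeterminates, so $F$ has
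degree at most $dN$ in $\lambda$ and at most $d$ in $z$. If $F\ne0$, write
\begin{equation}\label{eq:F}
F(\lambda,z)=\lambda^e\bigl(f(z)+\lambda R(\lambda,z)\bigr),
\qquad 0\ne f\in\ZZ[z],\quad R\in\ZZ[\lambda,z],\quad e\le dN .
\end{equation}
We call $f$ the \emph{basis polynomial}. We call a pair of real numbers
$(\lambda,z)$ \emph{close} if
\[
0<\lambda\le\lambda_0\qquad\text{and}\qquad 0<z-v^k_\lambda\le\lambda^{dN+1}.
\]
The following is proved in Section~\ref{sec:key}.

\begin{proposition}\label{prop:key}
If $(\lambda,z)$ is close, then every optimal basis of $W(\lambda,z)$ has
$F\ne0$, and its basis polynomial has exactly one root in $[z-g/2,\,z+g/2]$,
namely $v^k$. Moreover, $\abs{v^k_\lambda-v^k}\le(\lambda/\lambda_0)^{1/d}$ for
$0<\lambda\le\lambda_0$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
For each position $k$, do the following.
\begin{enumerate}
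\item Start with the interval $[z',z]=[-1,1]$. While it is longer than
$\lambda_0^{dN+1}$, let $z''$ be its midpoint. Set $z\leftarrow z''$ if
$\val W(\lambda_0,z'')<0$, and $z'\leftarrow z''$ otherwise.
\item Find an optimal basis of $W(\lambda_0,z)$ and compute its basis
polynomial $f$.
\item Output $f/\gcd(f,f')$ and the interval $[z-g/2,\,z+g/2]$.
\end{enumerate}
By Lemma~\ref{lem:sign}, step 1 maintains $z'\le v^k_{\lambda_0}<z$. It
therefore ends with $(\lambda_0,z)$ close, and the output is correct by
Proposition~\ref{prop:key}. Since $\log(1/\lambda_0)=O(d^4\log(dK))$, the number
of steps and the lengths of all numbers are polynomial in $m^N$ and the size of
the game.
\end{proof}

\subsubsection*{Computing strategies for Shapley games}

We treat Player~I. For Player~II, exchange the players and negate the payoffs.
We must solve matrix games with algebraic entries. This is a special case of
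linear programming over number fields \cite{AB}. The familiar procedure of
moving from a nearly optimal point to a vertex gives a direct proof.

\begin{lemma}\label{lem:lp}
Fix $N$. Suppose we are given encodings of the coordinates of $w\in\RR^N$, and a
matrix $A$ with $\val A=0$ whose entries are given as rational affine functions
of $w$. Then encodings of the probabilities of an optimal strategy in $A$ can be
computed in polynomial time.
\end{lemma}

\begin{proof}
Let $\Pi$ be the polytope defined by the constraints of \eqref{eq:lp} and
$t\ge-1$. For $h=1,2,\dots$ do the following.

Compute a rational optimal strategy $\tilde x$ of a rational matrix whose
entries are within $2^{-h-1}$ of those of $A$. Then $(\tilde x,-2^{-h})\in\Pi$.
This point is the solution of the \emph{artificial} equations $x_i=\tilde x_i$
and $t=-2^{-h}$. Replace the artificial equations, one at a time, by constraints
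of $\Pi$ read as equations, so that the system stays nonsingular and its
solution stays in $\Pi\cap\{t\ge-2^{-h}\}$.

A replacement always exists. Deleting an equation leaves a line through the
current solution. This line meets $\Pi$ in a segment, possibly a single point,
and at one endpoint $t$ is at least its current value. Some constraint that is
not constant on the line is tight at that endpoint, and it is a valid
replacement. We find a replacement by trying all constraints, testing each with
Cramer's rule and Lemma~\ref{lem:arith}.

When no artificial equation is left, the solution satisfies
$-2^{-h}\le t\le\val A=0$. If $t=0$, output $x$ and stop. The final system
consists of constraints of $\Pi$ only, so by Lemma~\ref{lem:arith} this $t$ has
an encoding whose length is polynomial in the input, independently of $h$. By
Lemma~\ref{lem:sep}, $t=0$ once $h$ exceeds a polynomial bound.
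\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Compute $v$ by part (a). For each $k$, subtract $v^k$ from all entries of
$A^k(v)$ and apply Lemma~\ref{lem:lp}. The resulting stationary strategy is
optimal by Theorem~\ref{thm:shapley}.
\end{proof}

\subsubsection*{Computing strategies for Everett games}

In an Everett game, optimal strategies of the games $A^k(v)$ may let play go on
forever among positions of positive value. Following Thuijsman and Vrieze
\cite{TV}, we use a discounted optimal strategy where the value is high. The
inequalities that we check for the vector $u$ below are those introduced by
Everett \cite{Everett}. Other convex modifications of the value vector serve a
similar purpose in \cite{ACIT,Mil}.

\begin{lemma}\label{lem:everett}
Let $\Gamma$ be an Everett game, let $0<\delta\le1$, and let $w=v_\lambda$
satisfy $\norm{w-v}_\infty\le\delta^2$. Call position $k$ \emph{high} if
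$(1+\delta)w^k>v^k+\delta^2$. Let $x^k$ be optimal in $A^k(w)$ if $k$ is high,
and optimal in $A^k(v)$ otherwise. Then for all sufficiently small $\mu>0$, the
strategy $x$ guarantees $v^k-4\delta$ in $\Gamma_\mu$ from every position $k$.
\end{lemma}

\begin{proof}
Theorem~\ref{thm:shapley}(i) gives $(1-\lambda)\val A^k(v_\lambda)=v^k_\lambda$
for every $\lambda$. In the limit, $\val A^k(v)=v^k$. Put
\[
\varphi(t)=(1+\delta)t-4\delta,\qquad \psi(t)=t+\delta^2-4\delta,\qquad
u^k=\max\{\varphi(w^k),\psi(v^k)\}\ge v^k-4\delta .
\]
The maps $\varphi$ and $\psi$ are increasing and affine, and they lower every
final payoff. Each entry of $A^k(u)$ is an average of a final payoff and the
coordinates of $u$. Hence, entry by entry,
\[
A^k(u)\ge\varphi(A^k(w))\qquad\text{and}\qquad A^k(u)\ge\psi(A^k(v)).
\]

If $k$ is high, then $u^k=\varphi(w^k)$ and $\delta w^k>v^k-w^k+\delta^2\ge0$.
So in $A^k(u)$ the strategy $x^k$ guarantees $\varphi(w^k/(1-\lambda))$, which is
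strictly larger than $u^k$.

If $k$ is not high, then $u^k=\psi(v^k)$, and $x^k$ guarantees $u^k$ in
$A^k(u)$. Here $\delta w^k\le v^k-w^k+\delta^2\le2\delta^2$. Thus
$v^k\le2\delta+\delta^2$ and $u^k\le2\delta^2-2\delta\le0$.

For all small $\mu$, therefore, $x^k$ guarantees $u^k$ in $(1-\mu)A^k(u)$. In
the first case this holds by strictness, and in the second because $u^k\le0$.
These are the matrices of $\Gamma_\mu$, so Theorem~\ref{thm:shapley}(ii) applies.
\end{proof}

It remains to round $x$. Small relative errors in a stationary strategy are
known to be harmless \cite{Solan,HKM}. Here this follows directly from
\eqref{eq:avg}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
It suffices to treat Everett games and $\epsilon\le1$. Let $\delta$ be the
largest power of two with $\delta\le\epsilon/6$, and let
$\lambda=\lambda_0\delta^{2d}$. By Proposition~\ref{prop:key}, $w=v_\lambda$
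satisfies $\norm{w-v}_\infty\le\delta^2$. Compute $v$ and $w$ by applying part
(a) to $\Gamma$ and $\Gamma_\lambda$. Find the high positions by
Lemma~\ref{lem:arith}. Compute the strategy $x$ of Lemma~\ref{lem:everett} by
Lemma~\ref{lem:lp}, after subtracting the known value $w^k/(1-\lambda)$ or $v^k$
from the relevant matrix.

Lemma~\ref{lem:sep} gives a lower bound $\xi>0$, of polynomial length, on the
nonzero probabilities of $x$. In each position keep the zeros, round all nonzero
probabilities but one to dyadic numbers with error at most $\delta\xi/(Nm)$, and
let the remaining one make the sum equal to~$1$. In the resulting dyadic
strategy $\hat x$, each probability of $x$ has been multiplied by a factor
between $1-\delta/N$ and $1+\delta/N$. All of this takes time polynomial in the
size of $\Gamma$ and $\log(1/\epsilon)$.

Fix a position $k$, a rate $\mu$ and a pure stationary strategy $\tau$ of
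Player~II. By \eqref{eq:avg}, $\gamma^k_\mu(x,\tau)$ is the average of the
numbers $\gamma^k_\mu(\sigma,\tau)$ with weights proportional to
$x(\sigma)D(\sigma,\tau)$. When $x$ is replaced by $\hat x$, each normalized
weight keeps at least the fraction
\[
\Bigl(\frac{1-\delta/N}{1+\delta/N}\Bigr)^{N}\ge1-2\delta
\]
of its size. So a total weight of at most $2\delta$ moves, among numbers in
$[-\frac12,\frac12]$, and
$\gamma^k_\mu(\hat x,\tau)\ge\gamma^k_\mu(x,\tau)-2\delta$.

By Lemma~\ref{lem:everett} and Theorem~\ref{thm:shapley}(iii), it follows that
$\gamma^k_\mu(\hat x,y)\ge v^k-6\delta$ for all small $\mu$ and all strategies
$y$, stationary or not. The left-hand side is the expected payoff in $\Gamma$
when a final payoff in round $T$ is multiplied by $(1-\mu)^T$. Let $\mu\to0$. By
bounded convergence, $\hat x$ guarantees $v^k-\epsilon$ in $\Gamma$.
\end{proof}

\section{Isolation and convergence bounds for the value}\label{sec:key}

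At a close pair, $z$ is almost a root of the basis polynomial. The possible
roots are far apart, so $z$ cannot pass from one to another as $\lambda$
decreases to zero.

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Let $(\lambda,z)$ be close, so that $\abs z\le1$, and take any optimal basis of
$W(\lambda,z)$. We have $F(\lambda,z)=G(\lambda,z)\val W(\lambda,z)$ and
$0<\abs{G(\lambda,z)}\le H$. Lemma~\ref{lem:sign} therefore gives
\[
0<\abs{F(\lambda,z)}\le HK\lambda^{dN+1}.
\]
In particular $F\ne0$. Dividing \eqref{eq:F} by $\lambda^e$, we get
\[
\abs{f(z)}\le HK\lambda+\lambda\norm R\le2HK\lambda<1 .
\]
So the nonzero integer polynomial $f$ is not constant, and $\abs{f(z)}$ is at
least the product of the distances from $z$ to its at most $d$ complex roots.
Hence $f$ has a root $\alpha\in\mathcal R(d,H)$ with
\begin{equation}\label{eq:near}
\abs{z-\alpha}\le(2HK\lambda)^{1/d}
=\frac g3\Bigl(\frac{\lambda}{\lambda_0}\Bigr)^{1/d}\le\frac g3 .
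\end{equation}

The numbers $z$ that occur in close pairs form an interval, being the image of
$(0,\lambda_0]\times(0,1]$ under the continuous map
$(\lambda,\theta)\mapsto v^k_\lambda+\theta\lambda^{dN+1}$. By \eqref{eq:near},
this interval is covered by the finitely many closed discs of radius $g/3$
around the points of $\mathcal R(d,H)$. These discs are disjoint by
Lemma~\ref{lem:sep}, so the interval lies in one of them. Thus $\alpha$ is the
same number for all close pairs and all optimal bases.

Let $\lambda\to0$ through close pairs. Then $z\to\alpha$ by \eqref{eq:near}, and
$z\to v^k$ by Theorem~\ref{thm:mn}. So $\alpha=v^k$. For any close pair, every
other root of $f$ is at distance at least $g-g/3>g/2$ from $z$, which proves the
first claim. The second follows from \eqref{eq:near} by fixing $\lambda$ and
letting $z$ decrease to $v^k_\lambda$.
\end{proof}

\section{Separation and arithmetic for algebraic numbers}\label{sec:num}

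For completeness we prove the two standard lemmas. The roots of a polynomial are
the eigenvalues of its companion matrix, which we write with the coefficients in
the last row.

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Let $\alpha\ne\beta$ be roots of two of the polynomials defining
$\mathcal R(d,H)$, with leading coefficients $c,c'$ and companion matrices
$C,C'$. The integer matrix $cc'(C\otimes I-I\otimes C')$ has order at most $d^2$
and has the eigenvalue $cc'(\alpha-\beta)$. Its absolute row sums, and hence the
moduli of its eigenvalues, are at most $2H^2$. The product of its nonzero
eigenvalues is, up to sign, a coefficient of the characteristic polynomial, so it
is a nonzero integer. Thus $\abs{cc'(\alpha-\beta)}\ge(2H^2)^{1-d^2}$. Finally,
$\abs{cc'}\le H^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:arith}]
First let $V=1$. Let $C_l$ be the Kronecker product of $c$ factors whose $l$th
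factor is the companion matrix of the polynomial encoding $w^l$, the others
being identity matrices of the matching orders. The matrices $C_l$ commute. A
tensor product of eigenvectors is a common eigenvector, with eigenvalues $w^l$.
So $U(w)$ is a root of the characteristic polynomial of $U(C_1,\dots,C_c)$,
which is a rational matrix of polynomial size because $c$ is constant.

Compute the square-free part of this polynomial. By Lemma~\ref{lem:sep},
polynomially many bits of $U(w)$ suffice to isolate it among the roots and to
determine its sign. These bits are obtained by bisecting the given isolating
intervals and evaluating $U$.

For general $V$, first encode $V(w)$. Reversing the coefficients of its
polynomial gives a polynomial with root $1/V(w)$. This root is isolated in the
same way, since $\abs{V(w)}\ge2^{-\mathrm{poly}}$. Now apply the first case to
the product of the two numbers $U(w)$ and $1/V(w)$.
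\end{proof}

\end{document}
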